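# Zeroth Order Gradient and Hessian Estimators on Random Frames: Sharp Variance Bounds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of finite difference estimators in $\mathbb R^n$ that use $k$ random orthonormal directions and granularity $\delta$. For the Hessian estimator of Feng and Wang, we lower the $\delta$-dependent variance terms by a factor of $n$ and remove the assumption on sixth derivatives. The resulting order $n^3\delta^4/k^2$ is sharp. When $k=n$, the spectral norm error is $\mathcal O(\delta^2)$, uniformly in $n$, with probability at least $1-e^{-n}$. For the gradient estimator, we prove a variance bound that is attained with equality in dimensions 5, 8, 14 and 26. When function values carry bounded adversarial errors, we find the minimax rates for both tasks, including their logarithmic dependence on the number of evaluations. Random frames are optimal for their budget, while deterministic methods with polynomial budgets lose a power of $n$.

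## 1 Introduction

Finite differences are among the oldest tools of numerical analysis. In high dimension, their accuracy depends strongly on the directions along which they are taken.

For $f:\mathbb R^n\to\mathbb R$, a point $x$ and $\delta>0$, put
$$\varphi_1^\delta(y)=\frac{f(x+\delta y)-f(x-\delta y)}{2\delta},\qquad \varphi_2^\delta(y,z)=\frac1{4\delta^2}\sum_{\sigma,\sigma'=\pm1}\sigma\sigma' f(x+\sigma\delta y+\sigma'\delta z).$$
Let $V=[v_1,\dots,v_k]$ and $W=[w_1,\dots,w_k]$ be independent, uniformly random orthonormal $k$-frames. Feng and Wang (2023) studied the estimators
$$\widehat\nabla f_k^\delta(x)=\frac nk\sum_{i=1}^k\varphi_1^\delta(v_i)v_i,\tag{1}$$
$$\widehat{\mathrm H}f_k^\delta(x)=\frac{n^2}{2k^2}\sum_{i,j=1}^k\varphi_2^\delta(v_i,w_j)(v_iw_j^\top+w_jv_i^\top).\tag{2}$$
Write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|_F^2$ and $H=\nabla^2f(x)$, and let $L_p$ bound the $p$-th derivative of $f$. Their main results are
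$$\operatorname{Var}\widehat\nabla f_k^\delta(x)\le\Big(\frac nk-1\Big)\Big(\|\nabla f(x)\|^2+\frac n3L_3\delta^2\|\nabla f(x)\|\Big)+\frac{n^2L_3^2\delta^4}{36k},$$
$$\operatorname{Var}\widehat{\mathrm H}f_k^\delta(x)\le\Big(\frac{n^2}{k^2}-1\Big)\big(\|H\|_F^2+2n^2L_4\delta^2\|H\|\big)+\mathcal O\Big(\Big(n^2L_6\|H\|+\frac{n^4L_4^2}{k^2}\Big)\delta^4\Big).$$

For the Hessian, Theorem 2 below gives
$$\operatorname{Var}\widehat{\mathrm H}f_k^\delta(x)\le\Big(\frac{n^2}{k^2}-1\Big)\big(\|H\|_F^2+2L_4\delta^2\|H\|_*\big)+\frac{n^3L_4^2\delta^4}{k^2},$$
where $\|H\|_*\le n\|H\|$ is the nuclear norm. The last term has the optimal order in both $n$ and $k$.

For the gradient, Theorem 1 also gains a factor of order $n$ in both $\delta$-dependent terms. At $k=n$ it yields
$$\operatorname{Var}\widehat\nabla f_n^\delta(x)\le\frac{n}{12(n+4)}L_3^2\delta^4.$$

**Remark 1.** The dimension-free order of this last bound is due to Loginov et al. (2026, Proposition 1). Theorem 1 contributes a constant that is attained, together with lower bounds for every $k$.

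**Dimension-Free Hessian Accuracy**

Feng and Wang observed numerically that (Eq. 2) with $k=n$ beats entry-wise differences in spectral norm. Theorem 3 shows that the worst-case gap is at least of order $n$. The error of (Eq. 2) is $\mathcal O(L_4\delta^2)$, whereas the entry-wise error can be $\Omega(nL_4\delta^2)$.

**Optimality Among All Methods**

With exact values, $\delta$ can be taken arbitrarily small. To compare arbitrary methods, we therefore allow an error of at most $\varepsilon$ in each value. Theorems 4 and 5 treat every integer order of smoothness. For the classes above and $\Theta(n)$ or $\Theta(n^2)$ evaluations respectively, they give the following errors.

| Target | Best randomized method | Best deterministic method (up to logarithms) |
|---|---|---|
| Gradient | $n^{1/3}L_3^{1/3}\varepsilon^{2/3}$, attained by (Eq. 1) | $n^{1/2}L_3^{1/3}\varepsilon^{2/3}$ |
| Hessian, Frobenius norm | $n^{3/4}(L_4\varepsilon)^{1/2}$, attained by (Eq. 2) | $n^{5/6}(L_4\varepsilon)^{1/2}$ |

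### Related Works

The case $k=1$ goes back to Flaxman et al. (2005) for gradients and to Wang (2023) for Hessians. Shamir (2017) controlled the second moment of the spherical gradient estimator by concentration, and Akhavan et al. (2024) did so by the Poincaré inequality. Berahas et al. (2022) compared standard gradient approximations under bounded noise. Farzin et al. (2026) proposed deterministic estimators built on spherical designs, to which the lower bound of Theorem 5 applies.

Apart from Feng and Wang (2023), the closest work is Loginov et al. (2026). They bound the error of full-frame gradient estimators under several kinds of noise, and their bound implies the $n^{1/3}$ upper bound in the table. For strongly convex optimization with $N$ evaluations, they locate the tolerable adversarial error up to a factor $\min\{\sqrt n,\sqrt{\log 4N}\}$. Theorem 4 has no such gap, and Corollary 1 carries this over to optimization without random noise. We know of no earlier counterpart of Theorem 3, of Theorem 5, or of the sharp order in Theorem 2.

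Several of our tools are borrowed. The radial cutoff in our lower bounds, and the reduction in Corollary 1, appear in Zhang et al. (2026) for Gaussian noise. The iterated moment inequality in Theorem 3 follows Adamczak and Wolff (2015). The upper bound in Theorem 4 uses the small-ball method of Koltchinskii and Mendelson (2015). Lemma 1 smooths the Lipschitz extension of McShane (1934) with the usual soft minimum.

## 2 Preliminaries

We assume $n\ge3$ and $1\le k\le n$. For a symmetric multilinear form $T$, write $T[u]=T[u,\dots,u]$ and $\|T\|=\sup_{\|u\|=1}|T[u]|$. By a classical theorem of Banach, this equals the multilinear operator norm. For vectors, both $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean norm.

**Definition 1.** A function $f\in C^p(\mathbb R^n)$ is *$(p,L)$-smooth* if $\|\partial^pf\|\le L$ everywhere, or equivalently if $\partial^{p-1}f$ is $L$-Lipschitz.

Inside expectations, $v,w$ are uniform on the unit sphere and $y,z$ are uniform on the unit ball, all independent. Thus
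$$\mathbb E\,vv^\top=\frac In,\qquad \mathbb E\langle v,w\rangle^4=\frac3{n(n+2)},\qquad \mathbb E\,yy^\top=\frac I{n+2},\qquad \mathbb E\|y\|^4=\frac n{n+4}.$$
Positive constants $c,C$ may change between occurrences and depend at most on the smoothness order $p$.

The first proposition is a form of Dirichlet's principle.

**Proposition 1.** Let $u\in C^1(\mathbb R^n)$ be odd and let $b=n\mathbb E[u(v)v]$. Then $b=\mathbb E\nabla u(y)$, and
$$n\,\mathbb Eu(v)^2\le\|b\|^2+3n\,\mathbb E\big(u(v)-b^\top v\big)^2\le\mathbb E\|\nabla u(y)\|^2.$$
The second inequality is an equality for homogeneous harmonic cubics.

**Proposition 2.** Let $T$ be the *Gaussian $p$-form*, that is, the symmetrization of a $p$-tensor with independent $\mathcal N(0,1)$ entries. Then $\mathbb E\|T\|^2\le Cn$, and
$$\mathbb E\,T[a_1,\dots,a_p]\,T[b_1,\dots,b_p]=\frac1{p!}\sum_{\pi\in S_p}\prod_i\langle a_i,b_{\pi(i)}\rangle.$$

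Both are proved in the Appendix. The next statement is the moment form (Aida and Stroock, 1994) of the logarithmic Sobolev inequality on $\mathrm{SO}(n)$ (Meckes, 2019, Theorem 5.16).

**Proposition 3.** Let $U$ be uniform on $\mathrm{SO}(n)$ and $q\ge2$. For $F\in C^1(\mathbb R^{n\times n})$,
$$\|F(U)-\mathbb EF(U)\|_{L^q}\le C\sqrt{q/n}\,\big\|\,\|\nabla F(U)\|_F\big\|_{L^q}.$$
If instead $F$ is $K$-Lipschitz on $\mathrm{SO}(n)$ in Frobenius distance, the left side is at most $CK\sqrt{q/n}$.

## 3 Gradient Estimation

A pointwise bound on the Taylor remainder loses a factor of $n$, because the remainder cannot be large in most directions at once. We bound its derivative and apply Proposition 1.

### 3.1 Variance of Gradient Estimator

**Theorem 1.** Let $f$ be $(3,L_3)$-smooth. Put $\eta=L_3\delta^2$, $g=\mathbb E\widehat\nabla f_k^\delta(x)$ and $b=g-\nabla f(x)$.

(a) We have $\|b\|^2\le\frac{n\eta^2}{4(n+4)}$ and
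$$\operatorname{Var}\widehat\nabla f_k^\delta(x)\le\Big(\frac nk-1\Big)\|g\|^2+\frac n{3k}\Big(\frac{n\eta^2}{4(n+4)}-\|b\|^2\Big).\tag{3}$$
In particular, $\mathbb E\|\widehat\nabla f_n^\delta(x)-\nabla f(x)\|^2\le\eta^2/4$, and
$$\operatorname{Var}\widehat\nabla f_k^\delta(x)\le\Big(\frac nk-1\Big)\big(\|\nabla f(x)\|^2+\eta\|\nabla f(x)\|\big)+\frac{n\eta^2}{4k}.$$

(b) For $n\in\{5,8,14,26\}$, some such $f$ gives equality in (Eq. 3) for all $k$ and $\delta$. For every $n$ and $k$, some such $f$ has $\nabla f(x)=0$ and variance at least $cn\eta^2/k$.

*Proof of Theorem 1(a).* Write $\varphi=\varphi_1^\delta$. Since $g=n\mathbb E[\varphi(v)v]$, the function $\psi(v)=\varphi(v)-g^\top v$ is orthogonal to all linear functions on the sphere. Orthonormality of the frame gives
$$\operatorname{Var}\widehat\nabla f_k^\delta(x)=\frac{n^2}k\mathbb E\varphi(v)^2-\|g\|^2\overset{①}{=}\Big(\frac nk-1\Big)\|g\|^2+\frac{n^2}k\mathbb E\psi(v)^2.$$
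The remainder $r(y)=\varphi(y)-\nabla f(x)^\top y$ is odd, with $n\mathbb E[r(v)v]=b$ and $r(v)-b^\top v=\psi(v)$. By Taylor's theorem,
$$\|\nabla r(y)\|=\Big\|\frac{\nabla f(x+\delta y)+\nabla f(x-\delta y)}2-\nabla f(x)\Big\|\le\frac\eta2\|y\|^2.$$
Proposition 1 now gives
$$\|b\|^2+3n\,\mathbb E\psi(v)^2\overset{②}{\le}\frac{n\eta^2}{4(n+4)}.$$
Together, ① and ② prove the bound on $b$ and (Eq. 3). The remaining claims follow from $\|b\|\le\eta/2$ and $g=\nabla f(x)+b$. ∎

### 3.2 Sharpness

*Proof of Theorem 1(b).* Translate $x$ to the origin. For $n\in\{5,8,14,26\}$, Cartan (1939) constructed a homogeneous harmonic cubic $P$ with $\|\nabla P(y)\|^2=9\|y\|^4$ (see also Tkachev, 2010). Euler's identity gives $|P|\le1$ on the sphere, so $f=L_3P/6$ is $(3,L_3)$-smooth. Here $r=\eta P/6$ is a harmonic cubic with $\|\nabla r(y)\|=\eta\|y\|^2/2$. Hence ② is an equality, and so is (Eq. 3).

For general $n$, take $f(y)=T[y]/6$ with $T$ the Gaussian 3-form. Proposition 2 gives $\mathbb E_T\,\varphi(v)\varphi(w)=\delta^4\langle v,w\rangle^3/36$. Therefore
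$$\mathbb E_T\operatorname{Var}\widehat\nabla f_k^\delta(0)=\frac{\delta^4}{36}\Big(\frac{n^2}k-\frac{3n}{n+2}\Big)\ge\frac{n^2\delta^4}{90k}\ge\frac{cn\delta^4}k\,\mathbb E\|T\|^2.$$
Some $T\ne0$ thus has variance at least $cn\delta^4\|T\|^2/k$. Rescale it so that $\|T\|=L_3$. ∎

## 4 Hessian Estimation

Let $f$ be $(4,L_4)$-smooth. In this section, put
$$\eta=L_4\delta^2,\qquad \varphi=\varphi_2^\delta,\qquad r(y,z)=\varphi(y,z)-y^\top Hz.$$
The remainder $r$ is odd in each argument. Its matrix of mixed derivatives is
$$D(y,z):=\nabla_y\nabla_z^\top r(y,z)=\frac14\sum_{\sigma,\sigma'}\nabla^2f(x+\sigma\delta y+\sigma'\delta z)-H.$$
Pair opposite points and apply Taylor's theorem. For $y,z$ in the unit ball, this gives
$$\|D(y,z)\|\le\frac\eta4\big(\|y+z\|^2+\|y-z\|^2\big)\le\eta.\tag{4}$$

### 4.1 Variance of Hessian Estimator

**Theorem 2.** (a) Every $(4,L_4)$-smooth $f$ satisfies $\|\mathbb E\widehat{\mathrm H}f_k^\delta(x)-H\|\le\eta$ and
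$$\operatorname{Var}\widehat{\mathrm H}f_k^\delta(x)\le\Big(\frac{n^2}{k^2}-1\Big)\big(\|H\|_F^2+2\eta\|H\|_*\big)+\frac{n^3\eta^2}{k^2}.$$
Moreover, $\mathbb E\|\widehat{\mathrm H}f_n^\delta(x)-H\|_F^2\le n\eta^2$.

(b) For $n\ge288$ and every $k$, some $(4,L_4)$-smooth $f$ has $H=0$ and variance at least $cn^3\eta^2/k^2$.

*Proof of Theorem 2(a).* Apply Proposition 1 first to $r(\cdot,w)$, and then to each coordinate of the odd map $z\mapsto\nabla_yr(y,z)$. We obtain
$$B:=n^2\mathbb E[r(v,w)vw^\top]=\mathbb ED(y,z),$$
$$n^2\mathbb Er(v,w)^2\le n\mathbb E\|\nabla_yr(y,w)\|^2\le\mathbb E\|D(y,z)\|_F^2\overset{①}{\le}n\eta^2.$$
By (Eq. 4), the symmetric matrix $B$ satisfies $\|B\|\le\eta$.

The estimator is the symmetric part of
$$A=\frac{n^2}{k^2}\sum_{i,j}\varphi(v_i,w_j)v_iw_j^\top,$$
and $\mathbb EA=H+B$. This proves the bias bound. The matrices $v_iw_j^\top$ are orthonormal, so
$$\mathbb E\|A\|_F^2=\frac{n^4}{k^2}\mathbb E\varphi(v,w)^2=\frac{n^2}{k^2}\big(\|H\|_F^2+2\langle H,B\rangle+n^2\mathbb Er(v,w)^2\big).$$
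Symmetrization is an orthogonal projection. Hence
$$\operatorname{Var}\widehat{\mathrm H}f_k^\delta(x)\le\operatorname{Var}A=\Big(\frac{n^2}{k^2}-1\Big)\big(\|H\|_F^2+2\langle H,B\rangle\big)+\frac{n^4}{k^2}\mathbb Er(v,w)^2-\|B\|_F^2.$$
The variance bound follows from ① and $\langle H,B\rangle\le\eta\|H\|_*$. When $k=n$, we have $A-H=\sum_{i,j}r(v_i,w_j)v_iw_j^\top$, so ① also gives the last claim. ∎

The lower bound must rule out cancellation between $A$ and $A^\top$.

*Proof of Theorem 2(b).* Take $x=0$ and $f(y)=T[y]/24$, with $T$ the Gaussian 4-form. Then
$$\varphi(v,w)=\frac{\delta^2}6\big(T[v,v,v,w]+T[v,w,w,w]\big).$$
Fix the frames. By Proposition 2, $\mathbb E_T\,\varphi(v_i,w_j)\varphi(v_s,w_t)$ is a nonnegative combination of monomials $\alpha^a\beta^b\gamma^c\theta^d$, where
$$\alpha=\mathbf 1_{i=s},\qquad\beta=\langle v_i,w_t\rangle,\qquad\gamma=\langle w_j,v_s\rangle,\qquad\theta=\mathbf 1_{j=t}.$$
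Each of the four vectors occurs an odd number of times in each monomial. So either $b,c$ are odd and $a,d$ are even, or the reverse holds.

In $\operatorname{tr}A^2$, each monomial is multiplied by $\operatorname{tr}(v_iw_j^\top v_sw_t^\top)=\beta\gamma$. In the first case the product is nonnegative. In the second it vanishes unless $(i,j)=(s,t)$, and then $\beta=\gamma$, so it is again nonnegative. Thus $\mathbb E_T\operatorname{tr}A^2\ge0$.

When $(i,j)=(s,t)$, all the monomials themselves are nonnegative, and $\alpha^3\theta$ and $\alpha\theta^3$ each have coefficient $\delta^4/144$. Hence $\mathbb E_T\,\varphi(v_i,w_j)^2\ge\delta^4/72$, and
$$\mathbb E_T\|\widehat{\mathrm H}f_k^\delta(0)\|_F^2=\frac12\mathbb E_T\big(\|A\|_F^2+\operatorname{tr}A^2\big)\ge\frac{n^4\delta^4}{144k^2}.$$
For fixed $T$, the mean of the estimator is
$$B=\mathbb ED(y,z)=\frac{\delta^2}{n+2}\sum_{l=1}^nT[e_l,e_l,\cdot,\cdot].\tag{5}$$
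Each entry of the sum adds $n$ independent centered Gaussians of variance at most one, so $\mathbb E_T\|B\|_F^2\le n\delta^4$. For $n\ge288$ we conclude that
$$\mathbb E_T\operatorname{Var}\widehat{\mathrm H}f_k^\delta(0)\ge\frac{n^4\delta^4}{288k^2}\ge\frac{cn^3\delta^4}{k^2}\mathbb E\|T\|^2.$$
Select and rescale $T$ as in Section 3.2. ∎

### 4.2 Spectral Error of Hessian Estimator

Theorem 2 bounds the spectral error at $k=n$ by $\sqrt n\,\eta$ in mean square. The factor $\sqrt n$ can be removed.

**Theorem 3.** (a) For every $(4,L_4)$-smooth $f$ and every $t\ge1$,
$$\mathbb P\big(\|\widehat{\mathrm H}f_n^\delta(x)-H\|>Ct\eta\big)\le e^{-tn}.$$

(b) Some $(4,L_4)$-smooth $f$ has $\mathbb E\|\widehat{\mathrm H}f_n^\delta(x)-H\|\ge\eta/3$. For another such $f$, the entry-wise estimator $[\varphi(e_i,e_j)]_{i,j}$ has spectral error at least $cn\eta$.

*Proof.* (a) Changing the sign of a column of $V$ or $W$ does not change the estimator. We may therefore take $V,W$ independent and uniform on $\mathrm{SO}(n)$. The error is the symmetric part of $VRW^\top$, where $R_{ij}=r(v_i,w_j)$, so it suffices to bound $\|R\|$.

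Fix unit vectors $a,b$. Put $Z=a^\top Rb$ and $G=\|\nabla_VZ\|_F$, so that
$$G^2=\sum_ia_i^2\Big\|\sum_jb_j\nabla_yr(v_i,w_j)\Big\|^2.$$
Condition on $V$. By (Eq. 4), each map $\nabla_yr(v_i,\cdot)$ is $\eta$-Lipschitz on the unit ball. It is also odd, so its norm there is at most $\eta$. For $j\ne l$, the pairs $(w_j,w_l)$ and $(-w_j,w_l)$ have the same law, because $n\ge3$. The cross terms thus have mean zero, and $\mathbb E_WG^2\le\eta^2$. Also,
$$|G(V,W)-G(V,W')|\le\eta\sum_j|b_j|\,\|w_j-w_j'\|\le\eta\|W-W'\|_F.$$
Proposition 3, applied in $W$, gives $\|G\|_{L^q}\le C\eta\sqrt{q/n}$ for $q\ge n$.

Next condition on $W$. Oddness gives $\mathbb E_VZ=0$. Applying Proposition 3 in $V$ and integrating over $W$, we get
$$\|Z\|_{L^q}\le C\sqrt{q/n}\,\|G\|_{L^q}\le C\eta q/n.$$
The sphere has a $1/4$-net of at most $9^n$ points, and $\|R\|\le2\max|a^\top Rb|$ over pairs from this net. Consequently
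$$\big\|\,\|R\|\,\big\|_{L^q}\le2\cdot81^{n/q}\,C\eta q/n.$$
Markov's inequality with $q=tn$ proves (a).

(b) Take $x=0$. For $f(y)=L_4\|y\|^4/24$, (Eq. 5) gives $B=\eta I/3$, and Jensen's inequality proves the first claim.

For the second, let $f$ be a sum of smooth radial bumps of radius $\delta/2$ and height $cL_4\delta^4$, centered at the points $\delta(e_i+e_j)$ with $i<j$. The supports are disjoint, so $f$ is $(4,L_4)$-smooth for small $c$. They contain no other evaluation point, and $H=0$. The estimate has zero diagonal and all other entries equal to $c\eta/4$. Its norm is $c(n-1)\eta/4$. ∎

## 5 Estimation from Inexact Evaluations

Fix $m\in\{1,2\}$ and an integer $p>m$. A method makes $N$ adaptive queries to a $(p,L)$-smooth function $f$ and then estimates $\partial^mf(x)$. Each answer is within $\varepsilon$ of the true value, and may depend on $f$ and on all queries so far.

Let $\mathcal R^{\rm ran}$ be the infimum, over randomized methods, of the worst-case root mean square Frobenius error. Define $\mathcal R^{\rm det}$ in the same way for deterministic methods. Put
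$$S=L^{m/p}\varepsilon^{1-m/p}n^{(m-1)/2},\qquad\lambda=\min\{n,\ \log(2+N/n^m)\}.$$

**Theorem 4.** For $N\ge Cn^m$,
$$cS\Big(\frac n\lambda\Big)^{\frac{p-m}{2p}}\le\mathcal R^{\rm ran}\le CS\Big(\frac n\lambda\Big)^{\frac{p-m}{2p}}.$$
The lower bound holds for every $N$. When $p=m+2$, (Eq. 1) and (Eq. 2) with $k=n$ attain it up to a constant at their own budget $N=(2n)^m$.

**Theorem 5.** For $N\ge Cn^m$,
$$cS\Big(\frac n{\log^3N}\Big)^{\frac{p-m}{2(p-1)}}\le\mathcal R^{\rm det}\le CS\,n^{\frac{p-m}{2(p-1)}}.$$

Replacing $f$ by $\varepsilon^{-1}f(x+(\varepsilon/L)^{1/p}\,\cdot)$, we assume $x=0$ and $L=\varepsilon=1$. Then $S=n^{(m-1)/2}$. Both proofs use the following two constructions.

**Extrapolation.** Choose weights $c_1,\dots,c_p$ with $\sum_jc_jj^s=\mathbf 1_{s=0}$ for $0\le s<p$. Taylor's theorem gives
$$\Big\|\sum_jc_j\partial^mf(ju)-\partial^mf(0)\Big\|\le C\|u\|^{p-m}.\tag{6}$$
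Put $\bar\varphi=\sum_jc_j\varphi_m^{j\delta}$. One value of $\bar\varphi$ costs $2^mp$ queries and is observed with error at most $C\delta^{-m}$.

Let $X=v$ if $m=1$ and $X=vw^\top$ if $m=2$, and set $r=\bar\varphi-\langle\partial^mf(0),X\rangle$. By (Eq. 6), its gradient (for $m=1$) or its matrix of mixed derivatives (for $m=2$) has norm at most $C\delta^{p-m}$ when the arguments lie in the unit ball. Since $r$ is odd in each argument, it is $C\delta^{p-m}$-Lipschitz in $v$ and has mean zero in $v$. With Proposition 3, this gives
$$|r|\le C\delta^{p-m},\qquad\|r\|_{L^q}\le C\delta^{p-m}\sqrt{q/n}\quad(q\ge2).\tag{7}$$

**Test functions.** Let $E_1=\mathbb R^n$, and let $E_2$ be the space of symmetric matrices with the Frobenius inner product. The standard Gaussian on $E_m$ is the Gaussian $m$-form. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For $a,\rho>0$ and $\Theta\in E_m$, define
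$$\xi(y)=\chi(\|y\|^2)\,y^{\otimes m},\qquad f_\Theta(y)=a\langle\Theta,\xi(y/\rho)\rangle.$$
In Frobenius norm, $\xi$ is bounded by $1$ and is $C$-Lipschitz. Differentiating along lines shows that
$$\partial^mf_\Theta(0)=m!\,a\rho^{-m}\Theta,\qquad\|\partial^pf_\Theta\|\le Ca\rho^{-p}\|\Theta\|.\tag{8}$$
Take $\Theta=\pm e_1$ or $\pm I$, with $\rho=1$ and $a$ a small constant. Both signs are consistent with the answer $0$ to every query. Hence
$$\mathcal R^{\rm det}\ge\mathcal R^{\rm ran}\ge cS.\tag{9}$$

### 5.1 Randomized Estimators

*Proof of the upper bounds in Theorem 4.* First let $p=m+2$ and $k=n$. By orthonormality, the evaluation errors change (Eq. 1) or (Eq. 2) by at most $n^{m/2}\delta^{-m}$. Theorems 1 and 2 then bound the total error by $S(\delta^2+\sqrt n\,\delta^{-m})$. The choice $\delta^p=\sqrt n$ gives $2Sn^{1/p}$, as required.

For general $p$ and $N$ we use $\ell_q$ regression, with $2\le q\le n$. Let $\tau=\sqrt{q/6}\,n^{-m/2}$. We claim that every $A\in\mathbb R^{n^m}$ satisfies
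$$\mathbb P\big(\langle A,X\rangle\ge\tau\|A\|_F\big)\overset{①}{\ge}e^{-Cq}.$$
Write $v=\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian. The event $\{\gamma_1\ge\sqrt q,\ \sum_{i>1}\gamma_i^2\le2n\}$ has probability at least $e^{-Cq}$, and on it $\langle v,e_1\rangle\ge\sqrt{q/(3n)}$. Rotation invariance proves ① for $m=1$. For $m=2$, we have $\mathbb E\|Aw\|^2=\|A\|_F^2/n$ and $\mathbb E\|Aw\|^4\le3\|A\|_F^4/n^2$. By the Paley–Zygmund inequality, $\|Aw\|^2\ge\|A\|_F^2/(2n)$ with probability at least $1/12$. Conditioning on $w$ proves ① in this case too.

Draw $M=\lfloor N/(2^mp)\rfloor$ independent copies $X_i$ of $X$. Half-spaces in $\mathbb R^{n^m}$ have VC dimension $n^m+1$. The largest difference between their empirical and true probabilities therefore has expectation at most $C\sqrt{n^m/M}$ (Vershynin, 2018, Theorem 8.3.23).

Suppose $M\ge n^me^{C_1q}$, with $C_1$ large. With probability at least $1/2$, every half-space in ① then contains at least a fraction $e^{-Cq}/2$ of the sample. This implies
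$$\Big(\frac1M\sum_i|\langle A,X_i\rangle|^q\Big)^{1/q}\overset{②}{\ge}c\tau\|A\|_F\qquad\text{for all }A.$$
Take $q=\max\{2,\lambda/(2C_1)\}$. The condition on $M$ then holds for $N\ge Cn^m$.

The method draws its directions conditionally on ②, which requires no queries. It obtains the observed values $Y_i$ of $\bar\varphi$ and returns a minimizer $\widehat A$ of $\sum_i|Y_i-\langle A,X_i\rangle|^q$. Let $r_i$ be the corresponding remainders. Minimality, the triangle inequality and ② give
$$c\tau\|\widehat A-\partial^mf(0)\|_F\le2\Big(\frac1M\sum_i|r_i|^q\Big)^{1/q}+C\delta^{-m}.$$
Conditioning at most doubles $\mathbb E|r_i|^q$. By (Eq. 7), the root mean square error is at most
$$CS\big(\delta^{p-m}+\sqrt{n/q}\;\delta^{-m}\big).$$
Choose $\delta^p=\sqrt{n/q}$. ∎

For the lower bound, the oracle rounds each value to a grid centered at its posterior mean. The posterior stays log-concave, and almost every answer is the one the method could have predicted.

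*Proof of the lower bound in Theorem 4.* If $\lambda=n$, use (Eq. 9). Otherwise $\lambda=\log(2+N/n^m)$.

By Proposition 2, the convex set $K_1=\{\Theta\in E_m:\|\Theta\|\le C\sqrt n\}$ has Gaussian measure at least $1/2$. Draw $\Theta$ from the Gaussian conditioned on $K_1$. Set $a=1/(4\sqrt\lambda)$ and $\rho^p=Ca\sqrt n$, so that $f_\Theta$ is $(p,1)$-smooth by (Eq. 8).

The oracle maintains a convex set $K_t\ni\Theta$, with Gaussian barycenter $\theta_t$. On receiving the query $x_t$, it computes
$$U_t=f_\Theta(x_t)-f_{\theta_t}(x_t),\qquad J_t=\lfloor U_t+1/2\rfloor,$$
and answers $f_{\theta_t}(x_t)+J_t$. This answer has error at most $1/2$. The set $K_{t+1}$ consists of the points of $K_t$ that produce the same $J_t$. It is convex because $U_t$ is affine in $\Theta$. On the null event that some $K_t$ has measure zero, the oracle answers exactly from then on.

Fix the method's random seed. Given $J_1,\dots,J_{t-1}$, the law of $\Theta$ is the Gaussian conditioned on $K_t$, and $U_t=\langle\Theta-\theta_t,a\xi(x_t/\rho)\rangle$ is centered.

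The inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}\langle\Theta,u\rangle\le\|u\|_F^2$ for any law with a log-concave density relative to the standard Gaussian. It applies to every exponential tilt of our conditional law. The logarithmic moment generating function of $U_t$ therefore has second derivative at most $a^2$. By Chernoff's bound, the conditional probabilities $\pi_j$ of $J_t=j$ satisfy
$$\pi_j\le e^{-j^2/(8a^2)}=e^{-2\lambda j^2}\qquad(j\ne0).$$
Use $u\log(1/u)\le\sqrt u$ and $\pi_0\log(1/\pi_0)\le1-\pi_0$. The conditional entropy of $J_t$ is then at most
$$2\sum_{j\ne0}\sqrt{\pi_j}\le8e^{-\lambda}\le8n^m/N.$$
Thus $J=(J_1,\dots,J_N)$ has entropy at most $8n^m\le16d$, where $d=\dim E_m$.

The prior density is at most $2(2\pi)^{-d/2}$, and Gaussians maximize differential entropy $h$ for a given second moment. Every estimator $\widehat\Theta(J)$ therefore satisfies
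$$\frac d2\log(2\pi)-\log2-16d\le h(\Theta\mid J)\le\frac d2\log\Big(\frac{2\pi e}d\,\mathbb E\|\Theta-\widehat\Theta\|_F^2\Big).$$
It follows that $\mathbb E\|\Theta-\widehat\Theta\|_F^2\ge cn^m$. Averaging over the seed and using (Eq. 8), we obtain
$$\mathcal R^{\rm ran}\ge ca\rho^{-m}n^{m/2}\ge cS(a\sqrt n)^{1-m/p}\ge cS(n/\lambda)^{\frac{p-m}{2p}}.\qquad∎$$

### 5.2 Deterministic Estimators

Against a deterministic method, the test function can be corrected at the points that will be queried. The following lemma, proved in the Appendix, shows that this costs little smoothness in any dimension.

**Lemma 1.** Let $N\ge3$ and $\ell=\log N$. Suppose $x_1,\dots,x_N\in\mathbb R^n$ and $b_1,\dots,b_N\in\mathbb R$ satisfy $|b_i-b_j|\le K\|x_i-x_j\|$ for all $i,j$. Then some smooth function $u$ satisfies $|u(x_i)-b_i|\le1$ for all $i$, and $\|\partial^su\|\le C(\ell K)^s$ for $1\le s\le p$.

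*Proof of Theorem 5.* For the lower bound, answer $0$ to every query, and let $x_1,\dots,x_N$ be the resulting points. With $\ell=\log N$ and a small constant $c_0$, set
$$\kappa=c_0\ell^{-3/2},\qquad\rho^{p-1}=C\kappa\sqrt n,\qquad a=\kappa\rho.$$
Let $\Theta$ be standard Gaussian on $E_m$. For suitable constants, each of the following events has probability at least $0.9$:
$$\|\Theta\|\le C\sqrt n,\qquad\|\Theta\|_F\ge cn^{m/2},$$
$$|f_\Theta(x_i)-f_\Theta(x_j)|\le C\kappa\sqrt\ell\,\|x_i-x_j\|\quad\text{for all }i,j.$$
The last uses the Lipschitz bound on $\xi$ and a Gaussian union bound over pairs. Fix a $\Theta$ satisfying all three. By (Eq. 8) and the choice of $\rho$, we have $\|\partial^pf_\Theta\|\le1/2$.

Apply Lemma 1 with $b_i=f_\Theta(x_i)$ and $K=Cc_0/\ell$. For small $c_0$, we get $\|\partial^su\|\le1/2$ for $1\le s\le p$. Both functions $\pm(f_\Theta-u)$ are then $(p,1)$-smooth and consistent with all the answers. Hence
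$$\mathcal R^{\rm det}\ge ca\rho^{-m}n^{m/2}-S/2\ge cS(\kappa\sqrt n)^{\frac{p-m}{p-1}}-S/2.$$
By (Eq. 9), $S\le C\mathcal R^{\rm det}$, so the last term can be absorbed into the left side.

For the upper bound, use the gradient version of $\bar\varphi$ along the coordinate vectors with $\delta=1$. By (Eq. 7), this estimates the gradient at any chosen point $y$ by a vector $\widetilde g(y)$ with error at most $C\sqrt n$, using $2pn$ queries. This settles $m=1$.

For $m=2$, estimate the $i$-th column of the Hessian by
$$\sum_{j=1}^pc_j\,\frac{\widetilde g(j\rho e_i)-\widetilde g(-j\rho e_i)}{2j\rho}.$$
With exact gradients this would equal $\frac12\int_{-1}^1\sum_jc_j\nabla^2f(jt\rho e_i)e_i\,dt$. By (Eq. 6), the error in each column is therefore at most $C(\rho^{p-2}+\sqrt n/\rho)$. Take $\rho^{p-1}=\sqrt n$ and sum the squared errors over the columns. The method uses $4p^2n^2$ queries. ∎

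## 6 Discussions and Conclusion

### 6.1 Implications for Zeroth Order Optimization

Theorem 4 also determines the accuracy of strongly convex optimization from inexact values. Let $p\ge3$, $0<3\alpha\le\Lambda$ and $\Delta>0$. Consider the $(p,L)$-smooth functions with $\alpha I\preceq\nabla^2f\preceq\Lambda I$ and $f(0)-\min f\le\Delta$. Define $\lambda$ with $m=1$, and put
$$\Phi=\frac{L^{2/p}}\alpha\Big(\frac{n\varepsilon^2}\lambda\Big)^{1-1/p},\qquad T=\Big\lceil\frac\Lambda\alpha\log\Big(2+\frac{\alpha\Delta}{L^{2/p}\varepsilon^{2-2/p}}\Big)\Big\rceil.$$

**Corollary 1.** Suppose $\varepsilon\le\varepsilon_0(n,p,L,\alpha,\Delta)$ and $N\ge CnT^2$. Then the minimax value of $\mathbb Ef(\widehat x)-\min f$ after $N$ queries lies between $c\Phi$ and $C\Phi$.

*Proof.* Run $T$ gradient steps of size $1/\Lambda$ from the origin, estimating each gradient by Theorem 4 with $\lfloor N/T\rfloor$ queries. Since $\lfloor N/T\rfloor/n\ge\sqrt{N/n}$, the errors $\zeta_t$ satisfy $\mathbb E\|\zeta_t\|^2\le C\alpha\Phi$. Smoothness and strong convexity give
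$$f(x_{t+1})-\min f\le(1-\alpha/\Lambda)\big(f(x_t)-\min f\big)+\|\zeta_t\|^2/(2\Lambda).$$
Iterating proves the upper bound.

For the lower bound, let $F$ range over the test functions in the proof of Theorem 4, scaled back to $L$ and $\varepsilon$. Each is supported in a ball of radius $\rho'\le C(\sqrt n\,\varepsilon/L)^{1/p}$ and is linear on the ball of radius $c\rho'$. Each also satisfies $\|\partial^sF\|\le CL\rho'^{\,p-s}$ for $s\le p$. For small $\varepsilon$, the function $f(y)=\alpha\|y\|^2+F(y)$ thus belongs to the class and has minimizer $-\nabla F(0)/(2\alpha)$. Hence
$$f(\widehat x)-\min f\ge\|2\alpha\widehat x+\nabla F(0)\|^2/(8\alpha).$$
Apply the lower bound proved for this family to the gradient estimator $-2\alpha\widehat x$. ∎

In this regime, the tolerable error for a given accuracy is proportional to $\sqrt{\lambda/n}$. This identifies the factor left undetermined by Loginov et al. (2026), for integer smoothness and purely adversarial errors. Their model also allows random noise, which we do not treat.

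### 6.2 Conclusion

Bounding derivatives of the finite difference remainder gives the optimal dimension dependence for both random-frame estimators. Under bounded adaptive errors, these estimators are minimax optimal for their budget, and their randomness is necessary. Two questions remain: the best constant in Theorem 1 outside Cartan's dimensions, and the correct logarithmic factor in Theorem 5.

## A Proofs

### A.1 Proof of Proposition 1

The identity for $b$ is the divergence theorem. On the sphere, expand $u=\sum_{l\text{ odd}}h_l$, where $h_l$ is a homogeneous harmonic polynomial of degree $l$. Here $h_1(v)=b^\top v$.

For every $C^1$ function $\zeta$, Green's identity gives
$$\mathbb E\langle\nabla\zeta(y),\nabla h_l(y)\rangle=nl\,\mathbb E[\zeta(v)h_l(v)].$$
So the fields $\nabla h_l$ are orthogonal on the ball, and
$$\mathbb E\langle\nabla u(y),\nabla h_l(y)\rangle=\mathbb E\|\nabla h_l(y)\|^2=nl\,\mathbb Eh_l(v)^2.$$
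Bessel's inequality yields $\sum_lnl\,\mathbb Eh_l(v)^2\le\mathbb E\|\nabla u(y)\|^2$. The term $l=1$ equals $\|b\|^2$, and all other terms have $l\ge3$. This proves the second inequality and its equality case. The first follows from $n\mathbb Eu(v)^2=\|b\|^2+n\mathbb E(u(v)-b^\top v)^2$. ∎

### A.2 Proof of Proposition 2

The covariance formula follows by expanding the symmetrization. For the norm, take a $1/(2p)$-net of the sphere with at most $(1+4p)^n$ points. By multilinearity, $\|T\|\le2\max|T[a_1,\dots,a_p]|$ over $p$-tuples from the net. This is a maximum over at most $(1+4p)^{pn}$ centered Gaussians of variance at most one, so its second moment is at most $Cn$. ∎

### A.3 Proof of Lemma 1

Define
$$u_i(y)=b_i+\sqrt{1+K^2\|y-x_i\|^2},\qquad Q=\sum_{i=1}^Ne^{-\ell u_i},\qquad u=-\frac1\ell\log Q.$$
The hypothesis gives $b_j\le\min_iu_i(x_j)\le b_j+1$. Since $\ell=\log N$, we also have $\min_iu_i-1\le u\le\min_iu_i$. Hence $|u(x_j)-b_j|\le1$.

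Along a unit-speed line, $u_i$ has the form $b_i+\sqrt{A^2+K^2(t-t_0)^2}$ with $A\ge1$. Thus $|u_i^{(s)}|\le CK^s$ for $1\le s\le p$. As $\ell\ge1$, the chain rule gives $|Q^{(s)}|\le C(\ell K)^sQ$. Finally, $(\log Q)^{(s)}$ is a fixed linear combination of products $\prod_j(Q^{(s_j)}/Q)$ with $\sum_js_j=s$. Therefore $|u^{(s)}|\le C(\ell K)^s$ on every such line. ∎
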